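# Convergence and Generalization Trade-off of Full-Batch Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The excess risk of an iterative learning algorithm is at most its optimization error plus its generalization error. Chen, Jin and Yu (2018) asked whether the algorithm that converges fastest is also the best for learning. The question has since been studied through uniform stability, which only bounds the generalization error from above.

We answer it for the excess risk itself, for all deterministic full-batch first-order algorithms on smooth convex Lipschitz losses. With $T$ gradient queries and $n\le\exp(T^a)$ samples, for any fixed $a<1$, the minimax excess risk is of order $\log^2T/T^2+1/\sqrt n$. Converging faster causes overfitting: at any polynomial sample size, every algorithm with optimization error $o(\log^2T/T^2)$ has worst-case generalization error $T^{-o(1)}$. Nesterov's rate, which mini-batch methods attain on the population risk, is therefore unattainable with full batches. We also determine the minimax risk with $p$ parallel queries per iteration. The logarithm disappears exactly when $p$ is at least of order $\log T$.

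## 1 Introduction

An iterative learning algorithm must reduce the empirical risk while keeping it close to the population risk. For smooth convex losses, the first task is well understood. After $T$ iterations, gradient descent (GD) has optimization error $O(1/T)$, and Nesterov's accelerated gradient method (NAG) has the optimal error $O(1/T^2)$.

Chen, Jin and Yu (2018) proposed to analyze the two tasks together. They showed that optimization error plus uniform stability is at least of order $1/\sqrt n$. They conjectured that NAG has stability $O(T^2/n)$, which would let it learn at the optimal statistical rate in $O(n^{1/4})$ iterations. Attia and Koren (2021) disproved the conjecture. They later gave a stable method with rate $O(\log^2n/T^2)$ and asked whether the logarithms can be removed (Attia and Koren, 2022).

These results leave the underlying question open, because an unstable algorithm may still generalize. How quickly can an algorithm that minimizes the empirical risk reduce the population risk? What happens if it converges faster than that?

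We answer both questions for deterministic algorithms that query values and gradients of the empirical risk. No form is imposed on the updates, so momentum, restarts, line searches, quasi-Newton updates and regularization are all covered. Unless the sample size is nearly exponential in $T$, the best possible excess risk is
$$\frac{\log^2T}{T^2}+\frac1{\sqrt n}$$
up to constants. If the optimization error is pushed a sufficiently large constant factor below $\log^2T/T^2$, the worst-case generalization error jumps by a power of $T$. At polynomial sample sizes $n\ge T^2$, every algorithm with Nesterov's rate is a worse learner than GD.

### 1.1 Related work

**Algorithmic stability.** Uniform stability is due to Bousquet and Elisseeff (2002), and Hardt et al. (2016) applied it to gradient methods. The closest results to ours are the two papers of Attia and Koren. Their lower bound concerns the stability of NAG on a one-dimensional problem, where uniform convergence rules out overfitting. Ours concerns the risk of every deterministic algorithm. Lei et al. (2026) give recent stability upper bounds for stochastic momentum methods.

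**Lower bounds on generalization.** Shalev-Shwartz et al. (2009) and Feldman (2016) constructed empirical risk minimizers that overfit, using penalties that vanish on the observed sample. Schliserman et al. (2024) and Livni (2024) made GD overfit on non-smooth losses by encoding the sample in its iterates. We use both devices. Amir et al. (2021) proved that all full-batch methods need $\Omega(\epsilon^{-4})$ iterations to reach excess risk $\epsilon$ on non-smooth losses. For smooth losses, the best lower bound for general full-batch methods known to us is the classical $1/T^2+1/\sqrt n$. Accelerated stochastic gradient descent on disjoint mini-batches attains that bound (Lan, 2012).

**Lower bounds on convergence rate.** Our starting function is a smoothed maximum of affine functions, as in Guzmán and Nemirovski (2015). We hide directions by random rotations, as in Woodworth and Srebro (2016). In those arguments the algorithm fails because it has not found the relevant directions. Here it is given approximations to all of them, and fails because it cannot remove their dependence on the sample.

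### 1.2 Organization of the paper

Section 2 fixes the setting. Section 3 states the trade-off and the minimax rate. Section 4 gives the matching algorithm and the consequences for known methods. Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Excess risk decomposition

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from $P$, and let $\Omega$ be the closed Euclidean unit ball of $\mathbb R^d$. Write $R_S(\theta)=\frac1n\sum_i l(\theta;z_i)$ and $R(\theta)=\mathbb E_{z\sim P}\,l(\theta;z)$. For an output $\hat\theta=\hat\theta_S\in\Omega$, define
$$\mathcal E_{\rm exc}=\mathbb E R(\hat\theta)-\min_\Omega R,\qquad \mathcal E_{\rm opt}=\mathbb E\big[R_S(\hat\theta)-\min_\Omega R_S\big],\qquad \mathcal E_{\rm gen}=\mathbb E\big[R(\hat\theta)-R_S(\hat\theta)\big].$$
These satisfy
$$\mathcal E_{\rm exc}\le\mathcal E_{\rm opt}+\mathcal E_{\rm gen}.\tag{1}$$

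### 2.2 Algorithmic stability

Two samples are *neighbors* if they differ in one point. The uniform stability $\mathcal E_{\rm stab}$ is the supremum of $|l(\hat\theta_S;z)-l(\hat\theta_{S'};z)|$ over all $z$ and all neighbors $S,S'$. It satisfies $\mathcal E_{\rm gen}\le\mathcal E_{\rm stab}$. An algorithm has *argument stability* $\gamma$ if $\|\hat\theta_S-\hat\theta_{S'}\|\le\gamma$ for all neighbors.

### 2.3 Convex optimization setting

Let $\mathcal L$ be the class of losses for which every $l(\cdot\,;z)$ is convex, $1$-smooth and $1$-Lipschitz on $\mathbb R^d$. By rescaling, this covers $\beta$-smooth, $\beta r$-Lipschitz losses on a ball of radius $r$.

A *full-batch algorithm of width $p$* chooses $p$ points of $\mathbb R^d$ in each iteration and receives the value and gradient of $R_S$ at them. Its queries and output are deterministic measurable functions of the earlier answers. It may depend on $T$, $n$ and $d$, but it has no other access to the loss or the sample.

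Let $\mathcal E^*(T,p,n)$ be the infimum, over such algorithms with $T$ iterations, of the supremum of $\mathcal E_{\rm exc}$ over $d$, $l\in\mathcal L$ and $P$.

## 3 Trade-off between convergence rate and generalization

### 3.1 Trade-off with one query per iteration

**Theorem 1.** *Fix $0<a<a'<1$. There are constants $c_0>0$ and $T_0$ such that the following holds for all $T\ge T_0$ and $n\le\exp(T^a)$. For every full-batch algorithm making $T$ queries, there are a dimension $d\le(nT)^{O(1)}$, a loss $l\in\mathcal L$ and a distribution $P$ for which*
$$\mathcal E_{\rm exc}\ge c_0\frac{\log^2T}{T^2}.$$
*On the same problem,*
$$\mathcal E_{\rm opt}\le c_0\frac{\log^2T}{T^2}\quad\Longrightarrow\quad\min\{\mathcal E_{\rm exc},\mathcal E_{\rm gen}\}\ge T^{-2a'}.$$

When $n$ is polynomial in $T$, the exponent $a'$ can be arbitrarily small.

The proof is in Appendices A.1–A.5. The population problem requires moving along $N\asymp T/\log T$ hidden orthonormal directions $v_j$. The algorithm sees only approximations of them. The approximation errors lead into a subspace that depends on the sample and is penalized by the population risk alone.

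All samples must share one convex loss. This forces the squared errors to be polynomially small in $n$ for small $j$. They can then grow by a factor of four at each of about $\log n$ indices, which we mark by tokens. Convexity also forces each answer to improve a few approximations, which moves the tokens forward.

The algorithm has two ways to clear the tokens. It can move about $\log N$ of them across the indices separately, at a cost of order $N$ each. Or it can move the whole row together, using repeated queries tuned to the spacing of the row. We use about $\log N$ rows with different spacings, so either way it needs of order $N\log N$ queries.

### 3.2 The minimax excess risk

**Theorem 2.** *Fix $0<a<1$. For all $T\ge2$, $p\ge1$ and $n\le\exp(T^a)$,*
$$\mathcal E^*(T,p,n)\asymp\frac1{T^2}\Big(1+\frac{\log T}{p}\Big)^2+\frac1{\sqrt n},$$
*with constants depending only on $a$. The upper bound holds for every $n$.*

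Reaching the statistical error $1/\sqrt n$ therefore takes $\Theta(n^{1/4}\log n)$ queries, and these can be arranged in $\Theta(n^{1/4})$ iterations. Parallel queries do not improve the dimension-free rate of smooth convex optimization, but they do improve the rate of learning. The proof is in Appendix A.6.

## 4 A matching algorithm and implications for first-order methods

### 4.1 A sharper use of stability

The algorithm below can be polynomially less stable than (1) would require. For smooth convex losses, however, only the square of the argument stability matters.

**Lemma 3.** *If $l\in\mathcal L$ and the algorithm has argument stability $\gamma$, then*
$$\mathcal E_{\rm exc}\le2\mathcal E_{\rm opt}+\frac4{\sqrt n}+\gamma^2.$$

The proof, in Appendix B.1, subtracts the tangent of the loss at the population minimizer and then uses the self-bounding argument of Lei and Ying (2020).

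### 4.2 A pipelined accelerated proximal method

Starting from $x_{-1}=x_0=0$, the accelerated proximal point method (Güler, 1992) sets, for $j=1,\dots,K$,
$$y_j=x_{j-1}+\frac{j-2}{j+1}(x_{j-1}-x_{j-2}),\qquad x_j=\arg\min_{x\in\Omega}\Big\{R_S(x)+\frac{\|x-y_j\|^2}{2\eta}\Big\}.\tag{2}$$

We solve these $K$ problems simultaneously. Keep estimates $\tilde x_1,\dots,\tilde x_K$, initially zero. A *sweep* first forms every center $\tilde y_j$ from the current estimates. It then updates each $\tilde x_j$, in parallel, by $\lfloor12\sqrt\eta\rfloor$ steps of projected NAG on the problem centered at $\tilde y_j$, started at $\tilde x_j$. After $4K+Q$ sweeps, the algorithm outputs $\tilde x_K$. For $K=1$ this is regularized empirical risk minimization, the approach of Attia and Koren (2022).

**Theorem 4.** *Let $n^{-1/2}\le\epsilon\le1/2$, and set*
$$K=\min\big\{p,\lceil\tfrac12\log_3(1/\epsilon)\rceil\big\},\qquad\eta=\frac1{K^2\epsilon},\qquad Q=\lceil\log_2(1/\epsilon)\rceil.$$
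*The algorithm has width at most $p$ and uses at most $12(8+Q/p)/\sqrt\epsilon$ iterations. It satisfies $\mathcal E_{\rm opt}\le3\epsilon$ and $\mathcal E_{\rm exc}\le35\epsilon$.*

The proof is in Appendix B.2.

### 4.3 Consequences for known methods

Table 1 compares worst-case guarantees when $T^4\le n\le T^{O(1)}$.

| Method | Optimization error | Excess risk |
|---|---|---|
| GD | $O(1/T)$ | $O(1/T)$ (known) |
| NAG, or any width-one algorithm with its rate | $O(1/T^2)$ | $T^{-o(1)}$ (Theorem 1) |
| Regularized NAG | $O(\log^2T/T^2)$ | $O(\log^2T/T^2)$ (known; optimal at width one by Theorem 1) |
| Pipelined method of width $\lceil\log T\rceil$ | $O(1/T^2)$ | $O(1/T^2)$ (Theorem 4) |

*Table 1: Convergence and excess risk of full-batch methods.*

Theorem 1 also settles the question of Attia and Koren for deterministic algorithms. Take $n=T^5$. If $\mathcal E_{\rm stab}=O(T^2/n)$, then (1) forces $\mathcal E_{\rm opt}=\Omega(\log^2n/T^2)$, so both of their logarithms are needed.

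## 5 Discussion

### 5.1 Sample size and dimension

Some upper limit on $n$ is necessary. The recursion in Appendix B.2 also shows that projected NAG has argument stability $3^T/n$, so it learns at the rate $1/T^2$ once $n\ge3^TT^2$. We do not determine the minimax risk between $\exp(T^{1-o(1)})$ and this threshold. The hard problem has polynomial dimension, and we have not optimized the exponent.

### 5.2 Randomized algorithms

The hard loss is built by simulating the algorithm on every sample. This uses determinism, and we prove no corresponding bound for randomized algorithms. Whether internal randomness can remove the logarithm at width one remains open.

## Appendix A. Proof of Main Results

### A.1 Parameters and a scheduling lemma

We assume that the output is the last query. This costs one extra query, which the estimates below absorb. Throughout, $T$ is large in terms of $a$ and $a'$.

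Put $\varepsilon=(a'-a)/4$. Let $N$ be the least power of two such that $mN\ge400T$, where $m=\lfloor\varepsilon\log_2N\rfloor$. Thus $N\asymp T/\log T$. Let $w$ be the largest power of two not exceeding $N^{1-a-2\varepsilon}$, and set
$$\kappa=10^{-3}(w/N)^2,\qquad\Lambda=10^6,\qquad\rho=N^{3/2}.$$
The *grid* is $\{0,w,2w,\dots,N\}$.

In the next lemma, $b_j(\tau)$ will be the squared distance from $v_j$ to the subspace known to the algorithm.

**Lemma 5.** *Suppose grid points $c_1,\dots,c_{2T}$ arrive one at a time. One can fix numbers $b_j(0)$, $1\le j<N$, in advance, and on seeing $c_\tau$ choose nonnegative numbers $b_j(\tau),\omega_j(\tau),E_\tau,\mu_\tau$, so that the following hold. Write $\Delta_j(\tau)=b_j(\tau-1)-b_j(\tau)$, and read $0/0$ as $0$.*

*(a) $0<b_j(\tau)\le b_j(\tau-1)\le\kappa$ and $\sum_j\omega_j(\tau)\le27\kappa$. Also $\omega_j(\tau)=0$ unless $j<c_\tau-w$ and $\Delta_j(\tau)>0$.*

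*(b) $\sum_j\big(\omega_j(\tau)^2/\Delta_j(\tau)+\omega_j(\tau)\big)\le\Lambda\mu_\tau/2\le1$.*

*(c) $n^{-2}N^{-5}\le\mu_\tau\le E_\tau\le2\kappa N$. If $\tau'>\tau$ and $c_{\tau'}=c_\tau$, then $E_{\tau'}\le E_\tau-\mu_\tau$.*

*(d) For all $i$ and all real $x$ with $|x-c_\tau|\le w$,*
$$E_\tau+b_i(\tau-1)(x-i)_+-\sum_j\omega_j(\tau)(x-j)\le\frac1{2n^2}.$$

*(e) $b_j(2T)\ge\kappa4^{-m}/m$ for all $j>N/8$.*

We first deduce Theorem 1 from this lemma, and prove the lemma in Appendix A.5.

### A.2 The hard problem

We work on the ball of radius $\rho$ and rescale when defining the loss.

**Data and directions.** Let $P$ be uniform on $\{1,\dots,M\}$, where $M=2n^2$. Call a sample *simple* if its points are distinct. This has probability at least $3/4$. We identify a simple sample with its set of points.

Draw uniformly random orthonormal *shared* vectors $v_1,\dots,v_{N-1},e_0,\dots,e_M$ in $\mathbb R^d$, and put $v_N=0$. Then, independently for each simple $S$, draw uniformly random orthonormal *private* vectors $e^S_{j,\tau}$ orthogonal to the shared ones, for $1\le j<N$ and $0\le\tau\le2T$. Let $\Pi_S$ be the projection onto their span. Let $H_S$ be the span of the shared vectors and the private vectors of $S$.

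Put $\xi_z=40e_0+e_z$. Let $\xi_S$ and $\bar\xi$ be its averages over $S$ and over $P$. For distinct simple samples,
$$\|\xi_S\|^2=1600+\tfrac1n,\qquad0<\langle\xi_{S'},\xi_S\rangle\le\|\xi_S\|^2-\tfrac1{n^2},\qquad0<\langle\bar\xi,\xi_S\rangle\le\|\xi_S\|^2.\tag{3}$$

**Progress.** Define $\pi(\theta)=\min_{1\le i\le N}(\langle v_i,\theta\rangle+i)$. This function is $1$-Lipschitz and at most $N$. For grid points $c$, let
$$h_c(x)=\frac{(2N-x)^2-(x-c)^2}{4N},\qquad f(x)=\max_ch_c(x).$$
Each $h_c$ is affine with slope in $[-1,-1/2]$, and $f(x)\le N+|x|$. If $c'$ is the grid neighbor of $c$ on the same side as $x$, then
$$h_{c'}(x)-h_c(x)=\frac{w(2|x-c|-w)}{4N}.\tag{4}$$

**Revealed subspaces.** Appendix A.3 assigns a sequence of grid points to each simple $S$. Apply Lemma 5 to that sequence. We suppress $S$ from the notation when it is fixed.

Put $b_j(-1)=1$ and $r_{j,-1}=v_j$. For $\tau\ge0$, choose $\varphi\in[0,\pi/2]$ with $\sin^2\varphi=b_j(\tau)/b_j(\tau-1)$, and set
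$$u_{j,\tau}=\cos\varphi\;r_{j,\tau-1}+\sin\varphi\;e^S_{j,\tau},\qquad r_{j,\tau}=\sin\varphi\;r_{j,\tau-1}-\cos\varphi\;e^S_{j,\tau}.$$
The vectors $u_{j,\sigma}$ with $\sigma\le\tau$, together with the $r_{j,\tau}$, are orthonormal. By induction,
$$v_j=\tilde v_{j,\tau}+\sqrt{b_j(\tau)}\,r_{j,\tau},\qquad\text{where }\ \tilde v_{j,\tau}=\sum_{\sigma=0}^{\tau}\sqrt{\Delta_j(\sigma)}\,u_{j,\sigma}.\tag{5}$$
Put $\tilde v_{N,\tau}=0$ and $b_N=0$. Let $W_\tau$ be the span of $\xi_S$ and all $u_{j,\sigma}$ with $\sigma\le\tau$. Then $\tilde v_{j,\tau}$ is the projection of $v_j$ onto $W_\tau$.

**Affine pieces.** For $1\le\tau\le2T$ and $1\le i\le N$, define
$$\zeta_\tau=\sum_j\frac{\omega_j(\tau)}{\sqrt{\Delta_j(\tau)}}\,u_{j,\tau},\qquad A^S_{\tau,i}(\theta)=h_{c_\tau}\big(\langle\tilde v_{i,\tau-1},\theta\rangle+i\big)+E_\tau-\langle\zeta_\tau,\theta\rangle.$$
The *pieces of $S$* are the functions $\langle\xi_S,\theta\rangle-10\rho+A^S_{\tau,i}(\theta)$. They are $43$-Lipschitz, since $\|\zeta_\tau\|\le1$ by (b).

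Let $\Psi$ be the maximum of zero and all pieces of all simple samples. Its Moreau envelope
$$\Phi(\theta)=\min_{\theta'}\Big\{\Psi(\theta')+\frac\Lambda2\|\theta-\theta'\|^2\Big\}$$
is convex, $43$-Lipschitz and $\Lambda$-smooth. Its gradient is $\Lambda(\theta-\theta')$, where the minimizer $\theta'$ is called the *proximal point*.

**The loss.** Let $\chi(x)=\max_{0\le s\le1}(sx-s^2/2)$ and $\psi(\theta)=10\sqrt{1+\|\theta\|^2}-18$. Define
$$C_z=\{\theta:\|\Pi_S\theta\|\le1\text{ for every simple }S\not\ni z\},$$
$$G_z(\theta)=\rho^{-2}\Phi(\rho\theta)+\chi\big(\rho^{-1}\operatorname{dist}(\rho\theta,C_z)\big),$$
$$l(\theta;z)=\frac1{2\Lambda}\Big[G_z(\theta)+\chi\big(\psi(\theta)-G_z(\theta)\big)-\rho^{-1}\langle\xi_z,\theta\rangle\Big].\tag{6}$$

The second term of $G_z$ is the Moreau envelope of the distance to a convex set. So $G_z$ is convex, $2$-Lipschitz and $(\Lambda+1)$-smooth, and $G_z(0)=0$. The function
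$$G_z+\chi(\psi-G_z)=\max_{0\le s\le1}\{(1-s)G_z+s\psi-s^2/2\}$$
is convex, $10$-Lipschitz and $(\Lambda+145)$-smooth. Hence $l\in\mathcal L$.

On $\Omega$, the term $\chi(\psi-G_z)$ vanishes. For $\|\theta\|\ge3$ we have $\psi-G_z\ge1$, so the value and gradient of the loss do not depend on $G_z$ there.

The next lemma shows that a piece is small at any point without private components.

**Lemma 6.** *If $\theta$ lies in the span of the shared vectors, then $A^S_{\tau,i}(\theta)\le f(\pi(\theta))+1/(2n^2)$ for all $S,\tau,i$.*

*Proof.* Write $x=\pi(\theta)$, $c=c_\tau$ and $b_i=b_i(\tau-1)$. By (5),
$$\langle\tilde v_{i,\tau-1},\theta\rangle=(1-b_i)\langle v_i,\theta\rangle,\qquad\langle\zeta_\tau,\theta\rangle=\sum_j\omega_j(\tau)\langle v_j,\theta\rangle.$$
Since $\langle v_j,\theta\rangle\ge x-j$ for every $j$, we obtain $A^S_{\tau,i}(\theta)\le h_c(x)+J(x)$, where $J(x)$ is the left side of (d). If $|x-c|\le w$, the claim follows from (d).

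Suppose $|x-c|>w$. By (a), $J$ is $28\kappa$-Lipschitz. If $c$ has a grid neighbor on the side of $x$, then (4) gives
$$f(x)-h_c(x)\ge\frac{w|x-c|}{4N}\ge28\kappa|x-c|\ge J(x)-J(c),$$
and (d) applies at $c$. Since $x\le N$, the only other case is $c=0$ and $x<0$. There $\omega(\tau)=0$ by (a), so $J(x)=J(0)$. ∎

### A.3 The run on a simple sample

Fix a simple $S$. We define its grid sequence by simulating the algorithm.

Let $\theta$ be $\rho$ times the $t$-th query, and let $\bar\theta$ be its projection onto $W_{2t-2}$. Take $c_{2t-1}$ and $c_{2t}$ to be consecutive grid points enclosing $\max\{\pi(\bar\theta),0\}$.

Let $\Psi_{S,t}$ be the maximum of zero and the pieces of $S$ with $\tau\le2t$. Answer the query by averaging (6) over $S$, with $\Psi$ replaced by $\Psi_{S,t}$ and the distance term omitted. Let $\theta'$ be the proximal point of $\Psi_{S,t}$ at $\theta$.

**Lemma 7.** *For some $d\le(nT)^{O(1)}$, the vectors can be chosen so that, for every simple $S$, the simulated run is the true run on the loss (6).*

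*Proof.* Put $\delta=10^{-3}n^{-2}N^{-5}$. We first arrange that every simulated query with $\|\theta\|\le3\rho$ satisfies
$$\|\operatorname{proj}_{H_S}\theta-\bar\theta\|\le\delta,\qquad\|\Pi_{S'}\theta\|\le\delta,\qquad\|\Pi_{S'}\theta'\|\le\delta\qquad(S'\ne S).\tag{7}$$

The first $t-1$ answers depend only on the vectors spanning $W_{2t-2}$. So do the next two grid points, because $\langle v_i,\bar\theta\rangle=\langle\tilde v_{i,2t-2},\theta\rangle$. Thus the coefficients of each newly revealed vector in the random frame of $H_S$ are determined by the past. By rotation invariance and induction, conditionally on the past, $H_S\cap W_{2t-2}^\perp$ is a uniformly random subspace of $W_{2t-2}^\perp$. Also, given the shared vectors, the private vectors of $S'$ are independent of the simulation for $S$.

Each norm in (7) is therefore the length of the projection of a fixed vector, of norm at most $4\rho$, onto a uniformly random subspace. That subspace has dimension at most $D=M+1+N(2T+2)$ and lies in a space of dimension at least $d-D$.

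By concentration on the sphere, such a length exceeds $\delta$ with probability at most $\exp(-\Omega(d\delta^2/\rho^2))$, once $d$ is a large multiple of $D\rho^2/\delta^2$. There are at most $3TM^{2n}$ events. A polynomial $d$ therefore makes (7) hold with positive probability. Fix such a choice of vectors.

We now compare the true and simulated answers at a simulated query. They agree if $\|\theta\|>3\rho$, so assume otherwise. By (7), $\theta\in C_z$ for every $z\in S$. The distance terms and their gradients therefore vanish.

It remains to show that $\Psi(\theta')=\Psi_{S,t}(\theta')$. Since $\Psi\ge\Psi_{S,t}$, the two functions then have the same proximal point at $\theta$, and their envelopes have the same value and gradient there.

Write $\theta'=\theta-q/\Lambda$, where $q$ is a convex combination of the slopes in $\Psi_{S,t}$. Set
$$y=\bar\theta-q/\Lambda\in W_{2t},\qquad x=\pi(y),$$
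and let $y^\circ$ be the projection of $y$ onto the shared span. By (7), each piece of $S$ differs by at most $43\delta$ between $\theta'$ and $y$. Each piece of another sample differs by at most $86\delta$ between $\theta'$ and $y^\circ$.

Since $|x-\pi(\bar\theta)|\le1$, the maximum defining $f(x)$ is attained at $c_{2t-1}$ or $c_{2t}$. By (4), every other grid point has $h_c(x)\le f(x)-w^2/(8N)$.

*New pieces.* Let $\tau\in\{2t-1,2t\}$. Every slope in $\Psi_{S,t}$ has nonpositive coordinates along the $u_{j,\sigma}$. Hence $y$ has nonnegative coordinates along $u_{j,2t-1}$ and $u_{j,2t}$, which gives $\langle\tilde v_{i,\tau-1},y\rangle\le\langle v_i,y\rangle$. Moreover, by (b),
$$\langle\zeta_\tau,y\rangle=-\frac{\langle\zeta_\tau,q\rangle}\Lambda\le\frac{\|\zeta_\tau\|^2+\max_j\omega_j(\tau)}\Lambda\le\frac{\mu_\tau}2.$$
Therefore
$$\max_iA^S_{\tau,i}(y)\ge h_{c_\tau}(x)+E_\tau-\mu_\tau/2.\tag{8}$$
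For one of the two values of $\tau$, the right side is at least $f(x)+\mu_\tau/2$.

*Later pieces of $S$.* If $\tau'>2t$, then $y\in W_{\tau'-1}$, so
$$\max_iA^S_{\tau',i}(y)=h_{c_{\tau'}}(x)+E_{\tau'}.$$
If $c_{\tau'}=c_\tau$ for one of the two new indices $\tau$, then (c) puts this at least $\mu_\tau/2$ below the right side of (8). Otherwise it is at most $f(x)-w^2/(8N)+2\kappa N\le f(x)$. In both cases a new piece is larger by at least $500\delta$.

*Pieces of $S'\ne S$.* The component of $y$ in the span of $e_0,\dots,e_M$ is $\lambda\xi_S$ for some $\lambda\in\mathbb R$. By Lemma 6, the value at $y^\circ$ of a piece of $S'$ is at most
$$\lambda\langle\xi_{S'},\xi_S\rangle-10\rho+f(x)+\frac1{2n^2}.$$
If $\lambda\ge1$, then by (3) and (8) a new piece of $S$ at $y$ is larger by at least $1/(2n^2)$. If $\lambda<1$, the expression is below $-1$, because $f(x)\le4\rho$. The zero piece then dominates it.

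All these margins exceed $129\delta$, so the comparisons also hold at $\theta'$. ∎

### A.4 Proof of Theorem 1

Multiply parameters by $\rho$ and risks by $2\Lambda\rho^2$. On the ball of radius $\rho$, the loss becomes
$$\Phi(\theta)-\langle\xi_z,\theta\rangle+\tfrac12\operatorname{dist}(\theta,C_z)^2.$$
The point $\theta^\circ=\frac\rho2e_0+\sum_j(N-j)v_j$ lies in this ball and in every $C_z$, and $\pi(\theta^\circ)=N$. By Lemma 6, its loss is at most $f(N)-10\rho+1$ for every $z$.

Let $\theta$ be the output on a simple $S$. Take $y$, $x$ and $\lambda$ from the proof of Lemma 7 at the last query. Then $y$ is within $10^{-3}$ of $\operatorname{proj}_{H_S}\theta$, and (8) gives
$$\Phi(\theta)\ge\Psi(\theta')\ge\max\big\{0,\ \lambda\|\xi_S\|^2-10\rho+f(x)\big\}.$$
Use the second entry of the maximum if $\lambda\ge0$, and the first if $\lambda<0$. By (3), both $\Phi(\theta)-\langle\xi_S,\theta\rangle$ and $\Phi(\theta)-\langle\bar\xi,\theta\rangle$ are at least $f(x)-10\rho-1$.

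A fresh point $z$ lies outside $S$ with probability at least $1/2$. In that case $\operatorname{dist}(\theta,C_z)\ge\|\Pi_Sy\|-2$. So on the sample $S$,
$$\text{optimization error}\ge f(x)-f(N)-2,$$
$$\text{excess risk}\ge f(x)-f(N)-2+\tfrac14\big(\|\Pi_Sy\|-2\big)_+^2.$$

*Case I: $x\le N/2$.* Both quantities are at least $N/4-2\ge N/5$.

*Case II: $x>N/2$.* Now $\langle v_j,y\rangle\ge N/4$ for all $j\le N/4$. The vector $r_{j,2T}$ is the sum of $\sqrt{b_j(2T)}\,v_j$ and a vector of norm at most one in the span of the $e^S_{j,\tau}$. These spans are orthogonal for different $j$, and $y\perp r_{j,2T}$. By (e),
$$\|\Pi_Sy\|^2\ge\sum_jb_j(2T)\langle v_j,y\rangle^2\ge\frac{N^3}{128}\cdot\frac{\kappa4^{-m}}m.$$
Since $\kappa4^{-m}=\Omega(N^{-2a-6\varepsilon})$, the excess risk is at least $\rho^2N^{-2a-7\varepsilon}$, which exceeds $N$.

Now undo the scaling. Every simple sample has excess risk at least $1/(10\Lambda N^2)$, and every other sample has nonnegative excess risk. Choose $c_0$ so that $c_0\log^2T/T^2\le1/(20\Lambda N^2)$ for all large $T$. This gives the first claim.

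If $\mathcal E_{\rm opt}\le c_0\log^2T/T^2$, then Case I has probability at most $1/2$ by Markov's inequality. Case II then has probability at least $1/4$. Since $2a'=2a+8\varepsilon$ and $N\le T$,
$$\mathcal E_{\rm exc}\ge\frac{N^{-2a-7\varepsilon}}{8\Lambda}\ge2T^{-2a'}.$$
The bound on $\mathcal E_{\rm gen}$ follows from (1). ∎

### A.5 Proof of Lemma 5

Let $\ell=\lceil\log_2(nN)\rceil$, so that $\ell\ge m$. We run one process for each of the $m$ spacings $g=2^k\cdot8w$, $0\le k<m$, and then average them. The assumption on $n$ gives $\ell g=o(N)$ for all these spacings.

**The process at spacing $g$.** For integers $s\ge1$, put
$$\vartheta(s)=\max\Big\{\frac1m,\ \min\Big(\frac sg,\frac gs\Big)^{1/3}\Big\},\qquad L(s)=\sum_{s'=1}^s\vartheta(s'),\qquad L(0)=0.$$
For $s\ge g$,
$$L(s)\ge\tfrac34g+(s-g)(g/s)^{1/3}\ge\tfrac34g(s/g)^{2/3}\ge\tfrac34g\,\vartheta(s)^{-2}.\tag{9}$$

For a grid point $c$, write $\bar c=c+w$. After $s$ visits, $c$ *blocks* the interval $[\bar c-L(s),\bar c)$. Let $\operatorname{len}(x)$ be the unblocked length of $[0,x]$.

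There are $\ell$ tokens. Token $k$ has a *coordinate*, initially $kg$. Its *position* is the largest $x$ at which $\operatorname{len}(x)$ equals its coordinate. Define
$$\phi(x)=4^{-\#\{\text{tokens at positions}>x\}},\qquad b_j^g=\int_{j-1}^j\phi(x)\,dx.$$

Consider the $s$-th visit to $c$. Call a token *behind* if its position is less than $\bar c$. Number these tokens $i=1,2,\dots$, starting from the nearest. If the $i$-th has position $x_i$, put
$$D_i=\bar c-x_i,\qquad r_i=\operatorname{len}(\bar c)-\operatorname{len}(x_i)>0,\qquad B_i=\phi(x_i).$$
Then $B_i=4^{1-i}B_1$ and $D_i\ge r_i+L(s-1)$. Set $B=B_1$, or $B=4^{-\ell}$ if no token is behind.

The visit is *fast* if some token is behind and $r_1\ge g+1$. Otherwise it is *slow*. It makes three changes:

1. Every coordinate increases by $\vartheta(s)$.
2. If the visit is fast, the coordinate of the $i$-th token behind increases by a further $2^{-i}$.
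3. The interval blocked by $c$ grows to length $L(s)$.

Consecutive coordinates stay at least $g$ apart. Indeed, in step 2 the nearest token has room to move, and each farther token moves less than the one ahead of it. Each position increases by at least as much as its coordinate. Thus $b^g_j$ never increases.

Put $\nu=1$ for a fast visit and $\nu=\vartheta(s)$ for a slow one. The *price* of the visit is $B/\nu$, which lies in $[4^{-\ell},m]$.

**Weights.** Token $i$ advances by at least $\nu2^{-i}$. So on $[x_i,x_i+\nu2^{-i})$, the function $\phi$ falls by at least $3B_i/4$. It follows that $b^g_{j_i}$ falls by at least $\frac38B_i\nu2^{-i}$ for some integer $j_i\in[x_i,x_i+2]$.

For each token with $D_i\ge g$, set $\omega^g_{j_i}=B_i$. Set all other weights to zero. These indices are distinct and less than $c-w$. Writing $\Delta^g_j$ for the decrease of $b^g_j$, we have
$$\sum_j\omega^g_j\le\frac43B,\qquad\sum_j\frac{(\omega^g_j)^2}{\Delta^g_j}\le\frac8{3\nu}\sum_i2^iB_i\le\frac{11B}\nu.\tag{10}$$

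Let $V=\sum_iB_iD_i$ and $\Sigma=\sum_j\omega^g_j(c-w-j)$. Since $2w+2\le g/2$,
$$\Sigma\ge\frac12\sum_{D_i\ge g}B_iD_i.$$
If at least two tokens are behind, the last sum is at least $Bg/4$ and at least $V-Bg$. Otherwise $B\le4^{1-\ell}$. In both cases,
$$V+Bg\le18\Sigma+12N4^{-\ell}.\tag{11}$$
The function $\phi$ is nondecreasing in $x$, and $4^{-\ell}\le(nN)^{-2}$. So before the visit, for every $j$,
$$b^g_j(\bar c-j)_+\le\int_0^{\bar c}\phi\le V+2N4^{-\ell}\le18\Sigma+n^{-2}.\tag{12}$$

**Future prices.** We claim that, whichever grid points arrive later,
$$\text{the total price of this visit and all later visits to }c\ \le\ 90\Sigma+n^{-2}.\tag{13}$$

Keep the present numbering of the tokens and the present values of $r_i$, $D_i$ and $B_i$. Let *phase $i$* consist of the visits to $c$ at whose start token $i$ is the nearest one behind. A visit in this phase has price $B_i/\nu$. The unblocked distance from token $i$ to $\bar c$ never increases, and the $s'$-th visit to $c$ reduces it by at least $\vartheta(s')$.

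A fast visit in phase $i$ reduces this distance by at least $1/2$. There are therefore at most $2D_i$ such visits.

A slow visit in phase $i$ starts at distance less than $g+1$. So the values of $\vartheta$ over these visits sum to at most $g+2\le2g$. We bound the sum of $1/\vartheta(s')$ over them in two parts.

- Visits with $s'\le g$ contribute at most $\sum_{s'\le g}(g/s')^{1/3}\le3g/2$.
- Suppose $s'>g$. Token $i$ is still behind, so $L(s')\le L(s-1)+r_i+1\le D_i+1$. By (9),
$$\frac1{\vartheta(s')}\le\vartheta(s')\,\frac{4(D_i+1)}{3g}.$$
These visits contribute at most $8(D_i+1)/3$.

The total price of phase $i$ is thus at most $B_i(5D_i+3g)$. Visits with no token behind cost at most $2Tm4^{-\ell}$ in total. Summing gives at most $5(V+Bg)+2Tm4^{-\ell}$, and (11) yields (13).

**Averaging the processes.** At step $\tau$, define
$$b_j=\frac\kappa m\sum_gb^g_j,\qquad\omega_j=\frac{20\kappa}m\sum_g\omega^g_j,$$
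$$\mu_\tau=\frac\kappa{100m}\sum_g\text{price}^g,\qquad U_\tau=\frac\kappa m\sum_g\big(\Sigma^g+n^{-2}\big).$$
On the first visit to $c_\tau$, set $E_\tau=U_\tau$. Otherwise set $E_\tau=\min\{U_\tau,E_\sigma-\mu_\sigma\}$, where $\sigma$ is the previous visit to that point.

Property (a) follows from the construction and (10).

For (b), Cauchy–Schwarz and (10) bound the left side by $100(400\cdot11+27)\mu_\tau\le\Lambda\mu_\tau/2$. Also $\mu_\tau\le\kappa m/100=o(1)$.

For (c), there is a visit $\sigma\le\tau$ to the same point such that $E_\tau$ equals $U_\sigma$ minus the sum of $\mu$ over the visits to that point in $[\sigma,\tau)$. Applying (13) at step $\sigma$ gives $E_\tau\ge\mu_\tau$. The other bounds follow from $\Sigma^g\le4N/3$ and $\mu_\tau\ge\kappa4^{-\ell}/100$. The required decrease of $E$ holds by definition.

For (d), if $|x-c_\tau|\le w$, then (12) gives
$$E_\tau+b_i(\tau-1)(x-i)_+\le\frac{19\kappa}m\sum_g\Sigma^g+\frac{2\kappa}{n^2}\le\sum_j\omega_j(\tau)(x-j)+\frac1{2n^2}.$$

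It remains to prove (e). For each $s$, summing over the dyadic spacings gives
$$\sum_g\vartheta^g(s)\le1+\frac2{1-2^{-1/3}}\le11.$$
There are $2T$ visits. For some $g$, the values of $\vartheta^g$ over all visits therefore sum to at most $22T/m$. In that process, this bounds both the common increase of the coordinates and the total blocked length.

The extra increases from fast visits total at most $2T$. So one of the leading $m$ tokens receives at most $2T/m$ of them. Its final position is at most
$$\ell g+\frac{46T}m\le o(N)+0.115N\le\frac N8.$$
Hence $\phi\ge4^{-m}$ on $[N/8,\infty)$ in this process, which proves (e). ∎

### A.6 Proof of Theorem 2

**Lower bound.** The bound $\Omega(1/\sqrt n)$ is the classical two-point bound for the loss $z\theta$ with $z=\pm1$.

The bound $\Omega(1/T^2)$ holds at every width by the usual resisting oracle, which we recall. Let $k=2T+2$. Take the loss to be the $1$-smooth Moreau envelope of $\max_{i\le k}(-\langle v_i,\theta\rangle-3i)$. Choose the orthonormal $v_i$ successively, with $v_t$ orthogonal to all queries in iterations up to $t$, and with $v_{T+1},\dots,v_k$ also orthogonal to the output.

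In iteration $t$, the pieces with $i>t$ are inactive at the proximal point, so the answers are consistent. The output has value at least $-3(T+1)-1/2$, whereas $3k\sum_iv_i$ has value at most $-3k$. Rescaling from radius $3k^{3/2}$ gives error at least $1/(9k^2)$.

These two bounds suffice if $T$ is bounded or $p\ge\log T$. Otherwise, apply Theorem 1 with $pT$ queries and $a'=(1+a)/2$.

**Upper bound.** Apply Theorem 4 with
$$\epsilon=\max\Big\{\frac1{\sqrt n},\ \frac C{T^2}\Big(1+\frac{\log T}p\Big)^2\Big\}.$$
Then $Q=O(\log T)$, so for a large universal $C$ at most $T$ iterations are used. If $\epsilon>1/2$, output zero instead. ∎

## Appendix B. Upper Bounds for Convex Smooth Functions

### B.1 Proof of Lemma 3

Let $\theta^*$ minimize $R$ on $\Omega$, and put
$$D(\theta;z)=l(\theta;z)-l(\theta^*;z)-\langle\nabla l(\theta^*;z),\theta-\theta^*\rangle.$$
This function is nonnegative and $1$-smooth on $\mathbb R^d$, so $\|\nabla D\|^2\le2D$. Consequently,
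$$D(\theta';z)\le2D(\theta;z)+\|\theta'-\theta\|^2.$$
Let $\bar D$ and $D_S$ be its population and sample averages. Exchanging a sample point with an independent copy gives $\mathbb E\bar D(\hat\theta)\le2\mathbb ED_S(\hat\theta)+\gamma^2$.

The quantity $I=\langle\nabla R(\theta^*),\hat\theta-\theta^*\rangle$ is nonnegative by the optimality of $\theta^*$. Therefore
$$\begin{aligned}\mathcal E_{\rm exc}=\mathbb E[\bar D(\hat\theta)+I]&\le2\mathbb E[D_S(\hat\theta)+I]+\gamma^2\\&=2\mathbb E[R_S(\hat\theta)-R_S(\theta^*)]+2\mathbb E\langle\nabla R(\theta^*)-\nabla R_S(\theta^*),\hat\theta-\theta^*\rangle+\gamma^2.\end{aligned}$$
The first term is at most $2\mathcal E_{\rm opt}$. The second is at most $4/\sqrt n$, because $\mathbb E\|\nabla R(\theta^*)-\nabla R_S(\theta^*)\|^2\le1/n$ and $\Omega$ has diameter two. ∎

### B.2 Proof of Theorem 4

We use the standard guarantee for the accelerated proximal gradient method (Tseng, 2008; Beck and Teboulle, 2009). Let $F=F_1+F_2$ have a minimizer $x^*$, where $F_1$ is convex and $L$-smooth and $F_2$ is closed and convex. With step size $1/L$ and the momentum in (2), the iterates satisfy
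$$F(x_k)-F(x^*)\le\frac{2L\|x_0-x^*\|^2}{(k+1)^2}.\tag{14}$$

**Exact iterates.** Take $F_1=0$ and $L=1/\eta$, and let $F_2$ be $R_S$ restricted to $\Omega$. Then (14) shows that $x_K$ has optimization error at most $2/(\eta K^2)=2\epsilon$.

On neighboring samples, the gradients of the empirical risks differ by at most $2/n$. Each problem in (2) is $1/\eta$-strongly convex. The distances $d_j$ between the two sequences of iterates thus satisfy
$$d_j\le2d_{j-1}+d_{j-2}+2\eta/n.$$
By induction, $d_j\le(3^j-1)\eta/n$. Since $3^K\le3/\sqrt\epsilon$ and $\eta/n\le\epsilon$, we get $d_K\le3\sqrt\epsilon$.

**Sweeps.** The choice of $K$ gives $\eta\ge1$. By (14) and strong convexity, $\lfloor12\sqrt\eta\rfloor$ steps multiply the distance to a subproblem's solution by at most $2\sqrt{1+\eta}/(12\sqrt\eta)\le1/4$.

Let $e_j=\|\tilde x_j-x_j\|$. The center $\tilde y_j$ is within $3\max_{i<j}e_i$ of $y_j$, and the proximal map is nonexpansive. After a sweep,
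$$e_j^{\rm new}\le\tfrac14e_j+\tfrac{15}4\max_{i<j}e_i.$$
Each sweep therefore at least halves $\max_j15^{-j}e_j$, which is initially at most one. After $4K+Q$ sweeps, $e_K\le2^{-Q}\le\epsilon$.

The output thus has optimization error at most $3\epsilon$ and argument stability at most $3\sqrt\epsilon+2\epsilon\le5\sqrt\epsilon$. Lemma 3 gives $\mathcal E_{\rm exc}\le35\epsilon$. Finally, $Q/K\le4+Q/p$, so the number of iterations is at most
$$12\sqrt\eta\,(4K+Q)\le\frac{12(8+Q/p)}{\sqrt\epsilon}.\qquad∎$$
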